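\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm,listings}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\approxm}{\mathsf{approx}}

\begin{document}

\title{Lazy Conditioning: Exact Hamiltonian Monte Carlo Simulation for Probabilistic Programs with Infinitely Many Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lazy probabilistic program may make infinitely many random choices, but lazy Monte Carlo methods allow it only finitely many observations.
This paper removes that restriction for sparse, strongly log-concave models, and finds the threshold at which this stops being possible.
Let $\kappa$ be the condition number of the model, let $g_*$ be the exponential growth rate of its dependency graph, and put $\Lambda=\sqrt{g_*}\,(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
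If $\Lambda<1$ and the data are bounded, then the posterior given all the observations is itself a pure lazy program.
Each coordinate of one exact posterior sample is computed on demand, and looks beyond distance $R$ with probability $O((\Lambda+\epsilon)^R)$.
On every infinite connected graph of bounded degree, the rate $\Lambda$ is optimal, and if $\Lambda>1$ then no sampler has any uniform bound of this kind.
On graphs of subexponential growth, with bounded third derivatives, each coordinate takes constant expected time, so that finite models are sampled exactly in linear time.
The sampler runs Hamiltonian Monte Carlo from the infinite past, using Gaussian momenta that carry a locally computable bound on all of their unevaluated coordinates.
\end{abstract}

\maketitle

\section{Introduction}
Lazy evaluation allows a probabilistic program to describe an infinite random object, such as a stream or a tree, and to pay only for the part that is used. The LazyPPL library~\cite{lazyppl} is built on this idea. Cr\u{a}ciun, Ong, Schrijvers and Staton~\cite{lazyhmc} recently showed that Hamiltonian Monte Carlo (HMC) can be run on such programs without truncation. Their method relies on the likelihood reading finitely many coordinates, so that all other coordinates cancel from the acceptance ratio.

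\paragraph{The problem: conditioning is not lazy.}
An unused random choice can be skipped, but every observation changes the posterior. LazyPPL therefore has a lazy monad \lstinline|Prob| for sampling and a strict monad \lstinline|Meas| for scoring. In~\cite[\S2.2]{lazyhmc} this strictness is regarded as unavoidable, and Park and Staton~\cite{parkstaton} leave open how conditioning should interact with infinite lazy structures. Yet a model with an infinite stream of data often has a perfectly good posterior, and we may want only a few of its coordinates. The same question arises for a finite dataset that is too large to read. Earlier work offers three kinds of answer.
\begin{itemize}
\item \emph{Approximation in a window.} One can ignore distant observations and bound the error, as in lazy factored inference~\cite{lfi} and in locality estimates for graphical models~\cite{cuiliutong}. This does not give an exact sample.
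\item \emph{Local sampling of discrete spins.} For variables with finitely many values, correlation decay yields finitary codings~\cite{bergsteif,spinka} and exact local samplers~\cite{anandjerrum}, most recently under coupling independence~\cite{ci}. These results use bounds that hold under every boundary condition. For unbounded real variables such bounds fail even in a Gaussian chain, because a large enough distant value moves the local one by any amount.
\item \emph{Coupling from the past for Gaussian fields.} Faipeur~\cite{faipeur} treats weakly coupled Gaussian fields on lattices. His construction terminates after a finite exploration when the variables are truncated to an interval, but not when they are unbounded.
\end{itemize}
None of these gives exact lazy samples for the unbounded, strongly coupled continuous models on which HMC is normally used.

\paragraph{Our solution: the posterior as a lazy program.}
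We consider models in which each observation reads a few neighbouring sites of a graph, and the negative log posterior has Hessian between $I$ and $\kappa I$. With $g_*$ the growth rate of the graph, put
\begin{equation}\label{eq:Lambda}
\lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Lambda=\lambda\sqrt{g_*}.
\end{equation}
For $\Lambda<1$ we turn such a model into a program of type \lstinline|Prob (Site -> RealNum)| whose law is exactly the posterior (Theorem~\ref{thm:main}). On streams and lattices $g_*=1$, so every condition number is allowed. We also show that $\Lambda$ is the best possible rate of decay for the distance inspected, and that $\Lambda=1$ is a sharp threshold (Theorem~\ref{thm:lower}). The number $\lambda$ is the classical decay rate for inverses of band matrices~\cite{demko}, and the condition $g_*\lambda^2<1$ has the form of the Kesten--Stigum bound~\cite{kestenstigum}. Our contribution is that exact sampling of nonlinear models achieves this linear-algebraic limit.

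\paragraph{Lazy Conditioning in a Nutshell}
With infinitely many observations the gradient has infinite support, and the acceptance ratio no longer reduces to a finite product. We dispense with that ratio as follows.
\begin{enumerate}
\item \textbf{Certified momentum} (\S\ref{sec:momentum}). We generate independent standard normals in such a way that each site, from its own seeds alone, obtains a valid bound on a weighted norm of the entire infinite momentum. This is the main new construction.
\item \textbf{HMC from the infinite past} (\S\ref{sec:hmc}). In the manner of Propp and Wilson~\cite{proppwilson}, these momenta define a posterior sample $X$. Leapfrog integration in a finite window computes any coordinate of $X$ with a guaranteed error.
\item \textbf{A local correction} (\S\ref{sec:exact}). Finite precision suffices to locate $X$ in a small box and to split the sites into small, conditionally independent clusters. Redrawing each cluster gives an exact sample in finite time.
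\item \textbf{A matching lower bound} (\S\ref{sec:lower}). Every graph carries Gaussian models in which the data at distance $R$ have influence of order $\Lambda^R$, up to subexponential factors.
\end{enumerate}

\section{Overview of Lazy Conditioning}

\subsection{Example: Logistic Observations of an Infinite Stream}\label{sec:logistic}
The following LazyPPL model draws a moving-average process and observes one noisy bit at each time.
\begin{lstlisting}
logistic :: [Bool] -> Meas [RealNum]
logistic ys = do
  qs <- sample (iid (normal 0 1))
  let xs = zipWith (+) qs (tail qs)
  forM_ (zip xs ys) (\(x,y) -> scoreLog (logSigmoid (if y then x else -x)))
  return xs
\end{lstlisting}
If \lstinline|ys| is infinite then the score is never returned, and the product of the likelihoods is almost surely zero. Our results show that, for every stream \lstinline|ys|, the posteriors given its prefixes converge. The limit can be sampled exactly, in constant expected time per element given random access to the data.

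\subsection{Models, Posteriors and Lazy Samplers}\label{sec:defs}
\paragraph{Graphs.}
Let $G$ be a graph of bounded degree on a countable set $\A$ of \emph{sites}, with distance $d$ and closed balls $B(v,r)$. Its \emph{growth rate} is $g_*=\lim_r(\sup_v|B(v,r)|)^{1/r}$; the limit exists by submultiplicativity. We call $G$ \emph{$(K,g)$-bounded} if $|B(v,r)|\le Kg^r$ for all $v$ and $r\geq0$. This holds for every $g>g_*$ with a suitable $K$, and it is inherited by subgraphs.

\paragraph{Models.}
The prior makes the coordinates $q_v$, $v\in\A$, independent standard normals. A \emph{model} $\phi$ assigns a $C^2$ function $\phi_a:\RR^a\to\RR$ to each clique $a$ of $G$, including singletons. It represents an observation with likelihood $e^{-\phi_a}$, and may be zero. The gradient and Hessian of the negative log posterior make sense coordinate by coordinate:
\[
f_v(q)=q_v+\sum_{a\ni v}\partial_v\phi_a(q),\qquad H(q)_{vw}=\partial_wf_v(q).
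\]
Fix $\kappa>1$ and $b\ge\kappa$.

\begin{definition}
A model is \emph{admissible} if it satisfies the following conditions.
\begin{itemize}
\item[(M1)] $I\preceq H(q)\preceq\kappa I$ for every $q$, as forms on finitely supported vectors.
\item[(M2)] The first partial derivatives of each $\phi_a$ at $0$, and its second partial derivatives everywhere, are at most $b$ in absolute value.
\end{itemize}
It is \emph{smooth} if in addition each $\phi_a$ is $C^3$, with third partial derivatives bounded by $b$.
\end{definition}
The individual $\phi_a$ need not be convex, and any positive lower bound in (M1) becomes $1$ after rescaling. The bound at $0$ in (M2) is what we mean by bounded data.

In \S\ref{sec:logistic}, the graph is a path and $\phi_{\{t,t+1\}}=\log(1+e^{\mp(q_t+q_{t+1})})$. This model is smooth with $\kappa=2$, so $\Lambda=3-2\sqrt2$.

\paragraph{Posteriors.}
A model is \emph{finite} if all but finitely many $\phi_a$ are constant. A finite admissible model has a posterior in the usual sense.

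\begin{definition}\label{def:posterior}
A probability measure $\nu$ on $\RR^\A$ is the \emph{posterior} of an admissible model $\phi$ if the following holds. Whenever $\phi^1,\phi^2,\dots$ are finite admissible models such that, for each $a$, eventually $\phi^n_a=\phi_a$, their posteriors converge to $\nu$ in total variation on every finite set of sites.
\end{definition}
Such sequences always exist. For finite $W\subseteq\A$, the \emph{window} $\phi^W_a(q)=\phi_a(q\mathbf 1_W)$ is a finite admissible model, since its Hessian is a principal submatrix of $H$ on $W$ and the identity elsewhere. It is smooth if $\phi$ is. When the $\phi_a$ are convex, one may instead keep the first $n$ observations in any order.

\paragraph{Lazy samplers.}
Each site holds its own infinite supply of independent seeds. To \emph{inspect} $u$ is to read its neighbours or its seeds, or to evaluate $\phi_a$ or $\nabla\phi_a$ for a clique $a\ni u$.

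\begin{definition}
A \emph{lazy sampler} is a deterministic procedure that takes a site $v$, inspects sites, and returns a real number $Q_v$. Its \emph{lookahead} $\ell_v$ is the largest distance from $v$ of an inspected site, or $\infty$ if it does not halt. It is \emph{exact} on $\phi$ if it halts almost surely at every site and the joint law of $(Q_v)_{v\in\A}$ is the posterior.
\end{definition}
All queries share the seeds and no state is kept, so the answers do not depend on the order in which they are forced. We use exact real arithmetic. An inspection costs one unit of time, as does an arithmetic operation, a comparison, or a call to floor, $\exp$, $\log$, or the normal distribution function or its inverse.

\subsection{Main Results}
\begin{theorem}[Lazy conditioning]\label{thm:main}
Let $K,g\ge1$ and $\lambda\sqrt g<\zeta<1$. There are a lazy sampler and a constant $C$, depending only on $K,g,\kappa,b,\zeta$, such that for every admissible model on every $(K,g)$-bounded graph:
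\begin{enumerate}
\item the posterior exists and the sampler is exact;
\item $\PP(\ell_v>R)\le C\zeta^R$ for all sites $v$ and all $R\geq 0$.
\end{enumerate}
If $g^{15}\zeta<1$, then for smooth models there is such a sampler that also has expected running time at most $C$ at every site.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
Let $G$ be infinite and connected, of bounded degree. Take any lazy sampler that is exact on all finite admissible models on $G$ in which every $\phi_a$ is quadratic. Let $t(R)$ be the supremum of $\PP(\ell_v\ge R)$ over these models and over $v$. Then
\[
\limsup_{R\to\infty}t(R)^{1/R}\ge\min(1,\Lambda).
\]
If $\Lambda>1$, then $t(R)=1$ for every $R$.
\end{theorem}

When $\Lambda<1$, Theorem~\ref{thm:main} allows every $\zeta\in(\Lambda,1)$, so the two rates match. When $g_*=1$, we can also choose $g$ with $g^{15}\zeta<1$. We have not optimized the exponent $15$.

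\paragraph{Consequences.}
Querying every site of a smooth model on an $n$-site subset of a fixed lattice gives an exact sample in expected time $O(n)$, for fixed $\kappa$ and $b$. This is the cost of a constant number of full gradients. By comparison, Metropolis-adjusted leapfrog HMC uses order $n^{1/4}$ gradients per trajectory already on product targets~\cite{beskos}. The mixing bounds for Gibbs sampling~\cite{ascolani} give approximate samples, with an extra logarithmic factor.

The sampler also commutes with the symmetries of the model. So on a Cayley graph with $\Lambda<1$, the posterior of an invariant admissible model is a finitary factor of an i.i.d.\ process, with an exponential tail for the coding radius. In~\cite{faipeur} a finitary coding was expected to be impossible for unbounded Gaussian fields, by analogy with~\cite{bergsteif}. There is no conflict: the obstruction in~\cite{bergsteif} concerns finite alphabets and needs two translation-invariant Gibbs measures.

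\paragraph{Structure of the rest of the paper.}
Sections~\ref{sec:momentum}--\ref{sec:exact} prove Theorem~\ref{thm:main}, with two calculus lemmas proved in Appendix~\ref{app}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

Until the last step of \S\ref{sec:proof}, the graph is \emph{finite} and $(K,g)$-bounded. We may take it to be connected, since components are handled independently. We fix
\[
\lambda<\theta_1<\theta_2<g^{-1/2}\quad\text{with}\quad\gamma:=\theta_1/\theta_2<\zeta,
\qquad\text{and put}\quad \|x\|_{v,\theta}^2=\sum_u\theta^{2d(v,u)}x_u^2 .
\]
A small number $\chi\in(0,1/4)$ is chosen in \S\ref{sec:proof}. Constants $C$ may change from line to line and may depend on all these parameters. They never depend on the graph, the model, or the site. Finite sets of sites are ordered by independent uniform labels. Randomness belonging to a set is read from a reserved part of the seeds of its first site.

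\section{Certified Momentum over Infinitely Many Sites}\label{sec:momentum}
\paragraph{The key insight.}
Suppose that each momentum $p_u$ were simply a seed at $u$. After any finite number of inspections, an unread momentum could still be large enough to change the answer, so no error bound could ever be guaranteed. We use a different representation of the same distribution. Each site raises rare \emph{flags}, and the momenta may be large near a site only if that site has raised a flag. A site that sees none of its own flags can then bound all the momenta without reading them. The difficulty is to keep the momenta exactly independent.

Drawing the exceptional events first is familiar from $\epsilon$-strong simulation~\cite{blanchet}. Here this has to be done for all centres $v$ at once, consistently, and for all weights $\theta_2<g^{-1/2}$.

\begin{proposition}\label{prop:momentum}
There are lazy procedures that compute $p^{(n)}_u$, for $u\in\A$ and $n\ge0$, and $Z_v\ge1$, for $v\in\A$, with the following properties.
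\begin{enumerate}
\item The $p^{(n)}_u$ are independent standard normals.
\item Almost surely, $\|p^{(n)}\|_{v,\theta_2}\le(n+1)Z_v$ for all $v$ and $n$.
\item $Z_v$ uses only the seeds at $v$, and each of its moments is bounded by a constant.
\item The lookahead in computing $p^{(n)}_u$ exceeds $r$ with probability at most $C\chi^r$. The times to compute $p_u^{(n)}$ and $Z_v$ have fourth moments at most $C$.
\end{enumerate}
\end{proposition}

\subsection{Levels and Overloaded Sites}
We use \emph{levels} $j\ge j_0$, where $j_0$ is a sufficiently large constant. Let $F$ be the distribution function of a squared standard normal, and put
\[
r_j=1-F(2^j)/F(2^{j+1})\le e^{-2^{j-1}},\qquad\delta_j=e^{-j^2}.
\]
Suppose that the sets $\eta^j\subseteq\A$ contain each site with probability $r_j$, independently over sites and levels. The product of the $1-r_j$ telescopes. So the highest level containing $u$ is $j$ with probability $F(2^{j+1})-F(2^j)$, and there is none with probability $F(2^{j_0})$. Draw $p_u$ as a standard normal conditioned on $2^j<p_u^2\le2^{j+1}$ in the first case, and on $p_u^2\le2^{j_0}$ in the second. The $p_u$ are then independent standard normals, and
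\begin{equation}\label{eq:levels}
p_u^2\le2^{j_0}+\sum_j2^{j+1}[u\in\eta^j].
\end{equation}
It remains to generate the sets $\eta^j$ in a suitable way.

Put $\alpha=\theta_2^2$ and $A=K/(1-\alpha g)$. For integers $h\geq0$,
\begin{equation}\label{eq:tail}
\sum_{u:\,d(v,u)\ge h}\alpha^{d(v,u)}\le A(\alpha g)^h .
\end{equation}
Choose an integer $c_0$ with $(\alpha g)^{c_0}\le1/4$, and let $k_j=c_0j$. At level $j$, the sites \emph{overloaded} by a set $\eta$ are
\[
O(\eta)=\Big\{v:\ 2^{j+1}\sum_{u\in\eta\cap B(v,k_j)}\alpha^{d(v,u)}>j^{-2}\Big\}.
\]
Take $h=\lceil\sqrt j\rceil$. At most $Kg^h|\eta|$ sites lie within distance $h$ of $\eta$. By \eqref{eq:tail}, the loads on all other sites add up to at most $2^{j+1}A(\alpha g)^h|\eta|$. Therefore
\begin{equation}\label{eq:overload}
|O(\eta)|\le s_j|\eta|,\qquad s_j=Kg^h+j^22^{j+1}A(\alpha g)^h=o(2^j/j^2).
\end{equation}

Call two sites \emph{linked} at level $j$ if their distance is at most $2k_j$. Each site is linked to at most $D_j=Kg^{2k_j}=e^{O(j)}$ sites. By the standard count of connected subgraphs, it lies in at most $(eD_j)^t$ sets of size $t$ that are connected by links. A ball $B(v,k_j)$ meets at most one linked component of $\eta$. Hence $O(\eta)$ is the disjoint union of the sets $O(\eta_0)$ over these components $\eta_0$.

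The next lemma lets us hide the overloaded sites among independent flags. It uses the device of adding independent noise from Liggett, Schonmann and Stacey~\cite{lss}; see~\cite{rayspinka} for related uses in finitary coding.

\begin{lemma}\label{lem:hide}
Fix a level $j$ and a set $\Gamma\subseteq\A$, and let $\Gamma^+$ be its $k_j$-neighbourhood. Let $\eta$ contain each site of $\Gamma$ with probability $r_j/\delta_j$, and let $\xi$ contain each site of $\Gamma^+$ with probability $\delta_j/2$, all independently. Put $Y=O(\eta)\cup\xi$. Then for $v\in\Gamma^+$ and $y\subseteq S\subseteq\Gamma^+\setminus\{v\}$,
\[
\PP(v\in Y\mid Y\cap S=y)\le\delta_j .
\]
\end{lemma}
\begin{proof}
Let $o=r_j/(\delta_j-r_j)\le2r_j/\delta_j$. The conditional probability of $\eta$ is proportional to
\[
w(\eta)=o^{|\eta|}\,(2/\delta_j)^{|O(\eta)\cap S|}\,[O(\eta)\cap S\subseteq y].
\]
If $\eta_0$ is a linked component of $\eta$, then \eqref{eq:overload} gives $w(\eta)\le z_j^{|\eta_0|}w(\eta\setminus\eta_0)$, where
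\[
z_j=(2r_j/\delta_j)(2/\delta_j)^{s_j}\le e^{-2^{j-2}}
\]
for $j_0$ large. Deleting a fixed $\eta_0$ is injective. So the conditional probability that $\eta_0$ is a component is at most $z_j^{|\eta_0|}$.

If $v\in O(\eta)$, then some component meets $B(v,k_j)$. This has conditional probability at most $D_j\sum_{t\ge1}(eD_jz_j)^t\le\delta_j/2$. The event $v\in\xi$ is independent of $Y\cap S$ and contributes another $\delta_j/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:momentum}}
\paragraph{The construction.}
For each pair $(n,j)$, every site tosses two independent coins of bias $\delta_j$. The first makes it a \emph{candidate} and the second raises its \emph{flag}.

For each linked component $\Gamma$ of the candidates, we draw the pair $(Y,\eta)$ of Lemma~\ref{lem:hide}, starting with $Y$. Go through $\Gamma^+$ in order. At $v$, compute by enumeration the probability $\pi_v\le\delta_j$ that $v\in Y$ given the earlier decisions. Put $v$ into $Y$ exactly when its flag is raised and a fresh coin of bias $\pi_v/\delta_j$ succeeds. Then draw $\eta\subseteq\Gamma$ from its conditional law given $Y$. Let $\eta^j$ be the union of these sets, and obtain $p^{(n)}$ from the $\eta^j$ as above.

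\paragraph{Independence.}
Distinct components have disjoint neighbourhoods $\Gamma^+$, so they use disjoint flags. Given the candidates, each candidate therefore lies in $\eta^j$ independently with probability $r_j/\delta_j$. Hence each site lies in $\eta^j$ independently with probability $r_j$. Different pairs $(n,j)$ use independent coins. This proves~(1).

\paragraph{The certificate.}
Since $O(\eta)\subseteq Y$, every overloaded site has raised its flag. Multiply \eqref{eq:levels} by $\alpha^{d(v,u)}$ and sum over $u$. By \eqref{eq:tail}, a level at which $v$ has not raised its flag contributes at most $j^{-2}+2^{j+1}A4^{-j}$. Any other level contributes at most $2^{j+1}A$. So $\|p^{(n)}\|_{v,\theta_2}^2\le C2^J$, where $J$ is the highest level at which $v$ has raised a flag for this $n$, or $j_0$ if there is none.

Let $\mathcal E_j$ be the event that $v$ raises a flag for some pair $(n,j)$ with $n<2^j$. Let $J_v$ be the highest $j$ for which $\mathcal E_j$ occurs, or $j_0$ if there is none. For every $n$ we have $2^J\le\max(2^{J_v},n)$. So (2) holds with $Z_v=C2^{J_v}$. All moments of $Z_v$ are finite because $\PP(\mathcal E_j)\le2^je^{-j^2}$.

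To compute $J_v$ in finite time, we generate the flags of $v$ in the following way. First draw a Poisson process on the levels with intensity $2^{-j}$. It consists of a Poisson number of geometric variables, and it hits the levels independently, each with probability at least $2^{-j-1}\ge\PP(\mathcal E_j)$. Thinning the levels that are hit decides all the independent events $\mathcal E_j$ at once. For each $\mathcal E_j$ that occurs, draw its $2^j$ flags from their conditional law. Flags with $n\ge2^j$ are separate coins. The time taken has all moments finite. This proves (3) and the part of (4) about $Z_v$. The finite set of levels at which $u$ is a candidate for a given $n$ is drawn by the same thinning.

\paragraph{The cost.}
To compute $p^{(n)}_u$, we explore the component of $u$ at each level where $u$ is a candidate. At level $j$ this component has size $t\ge1$ with probability at most $(eD_j\delta_j)^t\le e^{-tj^2/2}$. Processing it has lookahead at most $2c_0jt$. So the lookahead exceeds $r$ with probability at most
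\[
\sum_{j\ge j_0,\ t\ge1:\ 2c_0jt>r}e^{-tj^2/2}\le Ce^{-j_0r/(8c_0)}\le C\chi^r
\]
for $j_0$ large. The enumerations, together with reading all relevant coins within distance $2c_0jt$, take a time whose $L^8$ norm is $e^{O(jt)}$. By H\"older's inequality, the $L^4$ norm of the total time is at most $C+\sum_{j,t}e^{O(jt)}e^{-tj^2/16}$. This is finite for $j_0$ large, which proves (4). \qed

\section{Hamiltonian Monte Carlo from the Infinite Past}\label{sec:hmc}
Two HMC trajectories with the same momentum contract on a strongly log-concave target~\cite{mangoubismith}. We need contraction in a norm that discounts distant sites as strongly as possible. Conjugating by an exponential weight is the method of Combes and Thomas~\cite{combesthomas}, and it is here that $\lambda$ enters.

\subsection{Contraction in Weighted Norms}
\begin{lemma}\label{lem:weight}
There are constants $0<m\le1\le M$ such that, for all $v$ and $q$, all $\theta\in[\theta_1,1]$, and all $x$,
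\begin{equation}\label{eq:coercive}
\langle x,H(q)x\rangle_{v,\theta}\ge m\|x\|_{v,\theta}^2,\qquad\|H(q)x\|_{v,\theta}\le M\|x\|_{v,\theta}.
\end{equation}
\end{lemma}
\begin{proof}
Group the sites by their distance from $v$. Then $H=H_0+H_++H_-$ is block tridiagonal, where $H_\pm$ changes the distance by $\pm1$. Each of the three parts is a direct sum of blocks of $H$, so has norm at most $\kappa$. Conjugation by $\operatorname{diag}(\theta^{d(v,u)})$ gives $H_0+\theta H_++\theta^{-1}H_-$, whose norm is at most $M=3\kappa/\theta_1$.

Let $c=(\theta+\theta^{-1})/2$ and $S=\operatorname{diag}((-1)^{d(v,u)})$. The symmetric part of the conjugated matrix is
\[
H_0+c(H_++H_-)=\frac{c+1}2H-\frac{c-1}2SHS\succeq\frac{(c+1)-\kappa(c-1)}2\,I .
\]
Since $(\lambda+\lambda^{-1})/2=(\kappa+1)/(\kappa-1)$, the last coefficient is positive for $\lambda<\theta\le1$. It increases with $\theta$, and we take $m$ to be its value at $\theta_1$.
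\end{proof}

Set $\sigma=m/(5M^2)$, $\tau=\sqrt{2\sigma}$ and $\rho=1-\sigma m/2$. Let $\Phi(q,p)$ be the position at time $\tau$ of the solution of $x''=-f(x)$ with $x(0)=q$ and $x'(0)=p$. Hamiltonian flow preserves volume and energy. So if $q\sim\nu$ and $p$ is an independent standard normal vector, then $\Phi(q,p)\sim\nu$. The following two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[One iteration]\label{lem:step}
Fix an inner product for which the bounds \eqref{eq:coercive} hold. Suppose that $x''=-f(x)$ and $\tilde x''=-f(\tilde x)+e(t)$ on $[0,\tau]$. Put $\Delta=x-\tilde x$ and $w=\|\Delta'(0)\|+\sup_t\|e(t)\|$. Then
\[
\|\Delta(\tau)\|\le\rho\|\Delta(0)\|+2w,\qquad\sup_t\|\Delta(t)\|\le2\|\Delta(0)\|+2w .
\]
\end{lemma}

\begin{lemma}[Leapfrog error]\label{lem:leapfrog}
Consider the dynamics of a window $\phi^W$ on $\RR^W$, with the Euclidean norm. Suppose that $1,\|q\|,\|p\|,\|f(0)|_W\|\le P$. Then the position after $L$ leapfrog steps of size $\tau/L$ is within $CP/L$ of the exact position. If the model is smooth, it is within $CP^2/L^2$. The constant does not depend on $W$.
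\end{lemma}

\subsection{Computing One Coordinate to Any Precision}
Let $X^N$ be the result of starting at $0$ and applying $\Phi$ with the momenta $p^{(N-1)},\dots,p^{(1)},p^{(0)}$ of Proposition~\ref{prop:momentum}, in that order. We call the application that uses $p^{(n)}$ \emph{iteration $n$}.

\begin{proposition}\label{prop:approx}
The limit $X=\lim_NX^N$ exists almost surely, has law $\nu$, and satisfies $|X_v|\le CZ_v$. There are constants $c_1,C_1$ and a procedure $\approxm(v,R)$, for integers $R\ge1$, such that almost surely
\[
|\approxm(v,R)-X_v|\le C_1Z_v\gamma^R .
\]
The procedure inspects $B(v,R+1)$ and forces the momenta $p_u^{(n)}$ with $u\in B(v,R+1)$ and $n<c_1R$. For smooth models it can be run in a time whose $L^4$ norm is at most $CR^2g^{2R}\gamma^{-R/2}$.
\end{proposition}
\begin{proof}
\emph{The limit.} The constant curve $0$ solves the perturbed equation of Lemma~\ref{lem:step} with $e=f(0)$. By (M2) and \eqref{eq:tail}, $\|f(0)\|_{v,\theta_2}\le C$. So iteration $n$ takes a position of norm $t$ to one of norm at most $\rho t+C(n+1)Z_v$. Summing over the earlier iterations and using the second bound of the lemma, we get
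\begin{equation}\label{eq:apriori}
\|x(t)\|_{v,\theta_2}\le C(n+1)Z_v\quad\text{throughout iteration $n$, for every $N>n$.}
\end{equation}
Contraction now gives $\|X^{N'}-X^N\|_{v,\theta_2}\le CN\rho^NZ_v$ for $N'>N\geq1$. So $X$ exists, and $|X_v|\le CZ_v$.

If we start instead at an independent $q\sim\nu$, the result has law $\nu$ and lies within $\rho^N\|q\|_{v,\theta_2}$ of $X^N$. Hence $X\sim\nu$. Choose an integer $c_1$ with $\rho^{c_1}<\gamma$ and put $N=c_1R$. Then $|X_v^N-X_v|\le CZ_v\gamma^R$.

\emph{The window.} Let $W=B(v,R+1)$, and let $\tilde X^N$ be defined from $\phi^W$ with the same momenta. The gradient $f^W$ of this model agrees with $f$ at the sites of $B(v,R)$. Its trajectories $\tilde x$ satisfy \eqref{eq:apriori}, since $\phi^W$ is admissible. They solve the perturbed equation with $e=f(\tilde x)-f^W(\tilde x)$, which vanishes on $B(v,R)$. During iteration $n$ we therefore have
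\[
\|e\|_{v,\theta_1}\le\gamma^R\|e\|_{v,\theta_2}\le\gamma^R\big(2M\|\tilde x\|_{v,\theta_2}+C\big)\le C(n+1)Z_v\gamma^R .
\]
Applying Lemma~\ref{lem:step} in the norm $\|\cdot\|_{v,\theta_1}$ gives
\[
|\tilde X_v^N-X_v^N|\le CZ_v\gamma^R\sum_{n\geq0}(n+1)\rho^n\le CZ_v\gamma^R.
\]

\emph{The integrator.} Under $\phi^W$ the coordinates in $W$ evolve on their own, so only these need to be simulated. Compute
\[
P=1+\|f(0)|_W\|+\max_{n<N}\|p^{(n)}|_W\|
\]
in the Euclidean norm. By Lemma~\ref{lem:step} in that norm, the exact positions on $W$ have norm at most $CP$. Take $L=\lceil CP\gamma^{-R}\rceil$ leapfrog steps per iteration, or $L=\lceil CP\gamma^{-R/2}\rceil$ for smooth models.

By Lemma~\ref{lem:leapfrog}, an iteration that starts within $1$ of the exact position then adds an error of at most $(1-\rho)\gamma^R$. The earlier error is multiplied by at most $\rho$. By induction the total error stays at most $\gamma^R\leq1$. We return the coordinate $v$ of the result.

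This takes time $CNL|W|$, plus the time to find $W$ and force $N|W|$ momenta. Since $|W|\le Cg^R$ and $\|P\|_{L^4}\le CN|W|$, the time bound follows.
\end{proof}

\section{A Local Replacement for the Metropolis Correction}\label{sec:exact}
We can compute $X_v$ to any precision, but cannot return it in finite time. Instead we extract discrete information from $X$, and redraw $X$ given that information. The auxiliary variables used for this are those of Edwards and Sokal~\cite{edwardssokal}. We apply them inside boxes so small that the interactions are weak, however strong they are in the original model.

\subsection{Boxes, Clusters and Resampling}
Absorb the prior by putting $\psi_{\{v\}}=\phi_{\{v\}}+q_v^2/2$, and $\psi_a=\phi_a$ for the other cliques. Then $\nu$ has density proportional to $\prod_ae^{-\psi_a}$, and (M2) gives
\begin{equation}\label{eq:lip}
|\partial_u\psi_a(q)|\le C\big(1+\max_{w\in a}|q_w|\big).
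\end{equation}

\paragraph{Boxes.}
Let $0<\beta\le\log2$ be a small constant, chosen below, and let $T$ be a large integer. For $q\in\RR^\A$, put
\[
T_u=T\big(1+\max_{w\in B(u,1)}|\lfloor q_w\rfloor|\big),
\]
and let $I_u$ be the interval $[i/T_u,(i+1)/T_u)$, $i\in\mathbb Z$, that contains $q_u$. All points of the \emph{box} $\prod_uI_u$ have the same integer parts, and hence the same box. So the boxes partition $\RR^\A$.

By \eqref{eq:lip}, each $\psi_a$ varies by at most $C/T$ on a box. Choose $T$ to make this at most $\beta/2$. With $q^\circ$ the lower corner of the box of $q$, define
\[
h_a(q)=\psi_a(q^\circ)-\psi_a(q)+3\beta/2\ \in[\beta,2\beta].
\]

\paragraph{Clusters.}
Give each clique an independent exponential variable $E_a$ of mean $1$. Call $a$ \emph{open} if $E_a\le h_a(X)$. The \emph{clusters} are the classes of sites connected through open cliques.

Call $a$ \emph{risky} if $E_a\le2\beta$. Open cliques are risky, and cliques are risky independently, with probability at most $2\beta$. Let $t_v$ be the number of risky cliques reachable from $v$ through a chain of intersecting risky cliques. The cluster of $v$ lies in $B(v,t_v)$ and has at most $t_v$ open cliques.

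The number of connected families of $t$ cliques that cover $v$ is at most $C_0^t$, where $C_0$ depends only on $K$ and $g$. We choose $\beta$ with $2\beta C_0\le\chi$, so that
\begin{equation}\label{eq:cluster}
\PP(t_v\ge t)\le\chi^t .
\end{equation}

\paragraph{Resampling.}
On each cluster, use fresh seeds to propose a point $q$ uniformly from the product of its intervals $I_u$ in the box of $X$. Accept with probability $\prod_a(e^{h_a(q)}-1)/(e^{2\beta}-1)$, where $a$ ranges over the open cliques of the cluster, and repeat until acceptance. Each factor is at least $1/(e^\beta+1)\ge1/3$. Call the result $Q$.

\begin{proposition}\label{prop:exact}
$Q$ has law $\nu$.
\end{proposition}
\begin{proof}
The joint density of $X=q$ and of the set $\mathcal O$ of open cliques is proportional to
\[
\prod_ae^{-\psi_a(q)-h_a(q)}\ \prod_{a\in\mathcal O}\big(e^{h_a(q)}-1\big).
\]
The first product is constant on each box. Given the box and $\mathcal O$, the clusters of $X$ are therefore independent, and each has the law produced by the rejection sampler. So $Q$ and $X$ have the same conditional law.
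\end{proof}

\paragraph{The sampler.}
To \emph{decide} a site $u$, try $R=1,2,\dots$ in turn. Compute $\approxm(w,R)$ and the error bound $C_1Z_w\gamma^R$ for all $w\in B(u,2)$. Stop when these bounds settle all of the following:
\begin{enumerate}
\item the integer parts $\lfloor X_w\rfloor$ for $w\in B(u,2)$;
\item the intervals $I_w$ for $w\in B(u,1)$;
\item the comparisons $E_a\le h_a(X)$ for $a\ni u$, where the error in $h_a$ is bounded using \eqref{eq:lip}.
\end{enumerate}
Let $R_u$ be the value of $R$ at which this stops. On input $v$, the sampler explores the cluster of $v$ by deciding its sites, resamples that cluster, and returns $Q_v$.

\begin{lemma}\label{lem:decide}
For every $\gamma'\in(\gamma,1)$ there is a constant $C$ with $\PP(R_u>R)\le C\gamma'^R$.
\end{lemma}
\begin{proof}
Given the other coordinates, $X_w$ has a density $e^{-V}$ with $1\le V''\le\kappa$. If $x_0$ is its mode, then $V(x)\le V(x_0)+\kappa(x-x_0)^2/2$. Integrating shows that the density is at most $\sqrt{\kappa/2\pi}$.

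Let $z=\max_{w\in B(u,2)}Z_w$, and let $y\ge1$. On the event $z\le y$, the relevant coordinates, their approximations, and the numbers $T_w$ are at most $Cy$ in absolute value. The errors are at most $Cy\gamma^R$ in the coordinates and $Cy^2\gamma^R$ in the $h_a$. So on this event, $R_u>R$ requires one of two things:
\begin{itemize}
\item some $X_w$ with $w\in B(u,2)$ is within $Cy\gamma^R$ of a fraction $i/t$ with $1\le t\le Cy$ and $|i|\le Cy^2$;
\item some $E_a$ with $a\ni u$ is within $Cy^2\gamma^R$ of $h_a(X)$.
\end{itemize}
There are at most $Cy^3$ such fractions, and $E_a$ is independent of $X$ with density at most $1$. Thus $\PP(R_u>R)\le\PP(z>y)+Cy^4\gamma^R$. Take $y=(\gamma'/\gamma)^{R/4}$ and apply Markov's inequality to a high moment of $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Choose $\gamma'\in(\gamma,\zeta)$. If $g^{15}\zeta<1$, choose it close enough to $\gamma$ that $g^{15}\gamma'^3<\gamma^2$. Next choose $\epsilon\in(0,1)$ with $g^\epsilon\gamma'<\zeta^{1+2\epsilon}$. Finally choose $\chi<\min(\gamma,1/4)$ with $g^2\chi^\epsilon<\zeta^3$. This fixes $j_0$, $\beta$ and $T$. On finite graphs the sampler halts almost surely by Lemma~\ref{lem:decide}, and is exact by Proposition~\ref{prop:exact}.

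\paragraph{Lookahead.}
Suppose that $t_v\le\epsilon R$, and that $R_u\le R$ for all $u\in B(v,\epsilon R)$. Suppose also that every momentum $p_w^{(n)}$ with $w\in B(v,2R+3)$ and $n<c_1R$ has lookahead at most $\epsilon R$. Then $\ell_v\le(1+2\epsilon)R+4$. By \eqref{eq:cluster}, Lemma~\ref{lem:decide} and Proposition~\ref{prop:momentum}, one of these suppositions fails with probability at most
\[
\chi^{\epsilon R}+Cg^{\epsilon R}\gamma'^R+CRg^{2R}\chi^{\epsilon R}\le C\zeta^{(1+2\epsilon)R}.
\]
This proves (2) on finite graphs.

\paragraph{Time.}
Assume that the model is smooth and $g^{15}\zeta<1$. The expected cost of rejection sampling is at most $C\,\mathbb E[(1+t_v)3^{t_v}]\le C$.

Let $R^*$ be the maximum of $t_v$ and of the $R_u$ for $u\in B(v,t_v)$. Then $\PP(R^*\ge R)\le C(g\gamma')^R$. On the event $R^*=R$, the remaining cost is at most a constant times that of all the calls $\approxm(w,r)$, with their error bounds, for $w\in B(v,R+2)$ and $r\le R$. By Propositions~\ref{prop:momentum} and~\ref{prop:approx}, this total has $L^4$ norm at most $CR^3g^{3R}\gamma^{-R/2}$. H\"older's inequality bounds the expected cost by
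\[
C\sum_RR^3g^{3R}\gamma^{-R/2}(g\gamma')^{3R/4}=C\sum_RR^3\big(g^{15}\gamma'^3/\gamma^2\big)^{R/4}<\infty .
\]

\paragraph{Infinite graphs.}
The sampler uses only local information, so it is also defined on infinite graphs. Fix a finite set $S$ of sites and a radius $r$. Suppose that two instances have the same graph, observations and seeds within distance $r+2$ of $S$. Then their runs at each $v\in S$ are identical until the lookahead exceeds $r$.

First take a finite model on an infinite graph. Compare it with the same model on a finite induced subgraph that contains this neighbourhood and all the nonconstant observations. The bound (2) carries over. The law of $(Q_v)_{v\in S}$ is within $C|S|\zeta^r$ of the posterior marginal in total variation. Since $r$ is arbitrary, the sampler is exact.

Now take any admissible $\phi$, and any sequence $\phi^n$ as in Definition~\ref{def:posterior}. For large $n$ the comparison applies to $\phi$ and $\phi^n$. So (2) holds for $\phi$, and the law of $(Q_v)_{v\in S}$ is eventually within $C|S|\zeta^r$ of the posterior marginal of $\phi^n$. Hence the law of $Q$ is the posterior of $\phi$.

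For the sampler for smooth models, we make the same comparisons using windows, which are smooth. The expected time on the event $\ell_v\le r$ is unchanged by each comparison. Monotone convergence then gives the time bound. \qed

\section{Example: A Gaussian Tree that Attains the Threshold}\label{sec:lower}
We now prove Theorem~\ref{thm:lower}. We construct two models that differ only at distance $R$ from a site $v$, and whose posteriors at $v$ are far apart. Lower bounds for discrete local samplers are obtained from influences in a similar way~\cite{ci}.

\paragraph{The models.}
Fix $R\ge1$. Choose $v$ for which the sphere $S=\{u:d(v,u)=R\}$ has the largest size, and call this size $n_R$. Since $1\le n_R\le\sup_v|B(v,R)|\le\sum_{r\le R}n_r$, we have $\limsup_R n_R^{1/R}=g_*$.

Take a breadth-first tree from $v$ and keep only its paths from $v$ to $S$. For a site $u$ of this tree, let $w_u$ be the fraction of $S$ at or below $u$, and let $u^-$ be the parent of $u$. Define $(Pq)_u=\sqrt{w_u/w_{u^-}}\,q_{u^-}$ for $u\ne v$, and $(Pq)_v=0$. The weights of the children of a site add up to its own weight. So $\|Pq\|^2=\sum_{u\notin S}q_u^2$, where sums range over the tree.

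Put $k=(\kappa-1)/4$. For $y=\pm b$, consider the model with
\[
\sum_a\phi_a(q)=\frac k2\Big(\|q-Pq\|^2+\sum_{u\in S}q_u^2\Big)-y\sum_{u\in S}q_u .
\]
Each summand reads one site or one edge, and (M2) holds. On the tree, the Hessian is
\[
H=I+k(2I-P-P^{\mathsf T}),
\]
and elsewhere it is the identity. Since $\|P\|\le1$, (M1) holds.

\paragraph{The posterior at the root.}
For $0\le r\le R$, let $e_r$ have entries $\sqrt{w_u}$ at depth $r$ and zero elsewhere. These vectors are orthonormal. With $e_{-1}=e_{R+1}=0$, they satisfy $Pe_r=e_{r+1}$ and $P^{\mathsf T}e_r=e_{r-1}$.

We have $1+2k=k(\lambda+\lambda^{-1})$. So the numbers $x_r=\lambda^{-(r+1)}-\lambda^{r+1}$ satisfy
\[
H\sum_{r=0}^Rx_re_r=k\,x_{R+1}e_R .
\]
The posterior is Gaussian with covariance $H^{-1}$ and mean $y\sqrt{n_R}\,H^{-1}e_R$. Thus $q_v$ has variance at most $1$ and mean $\pm\mu_R$, where
\[
\mu_R=\frac{b\sqrt{n_R}\,x_0}{k\,x_{R+1}}\ge\frac{b\lambda(1-\lambda^2)}k\,\lambda^R\sqrt{n_R}.
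\]

\paragraph{The lookahead.}
Run the sampler at $v$ on both models with the same seeds. The runs agree until a site at distance at least $R$ is inspected. So $\PP(\ell_v\ge R)$ is at least the total variation distance between the two laws of $q_v$. Therefore
\[
t(R)\ge\PP\big(|\mathcal N(0,1)|\le\mu_R\big).
\]
The right-hand side is at least a positive constant times $\min(1,\lambda^R\sqrt{n_R})$, which gives the first claim. If $\Lambda>1$, then $\mu_R\to\infty$ along a subsequence. Since $t$ is nonincreasing, it follows that $t(R)=1$ for every $R$. \qed

\paragraph{Note on nontermination.}
On the infinite rooted tree in which every site has $g_*$ children, use the root as $v$. The models above then converge, observation by observation, to a single admissible model with zero data. If $\Lambda>1$, this model has no posterior in the sense of Definition~\ref{def:posterior}. Moreover, a sampler as in Theorem~\ref{thm:lower} almost surely fails to halt at its root. Indeed, $\PP(\ell_v<R)$ is the same as for the two finite models, and so tends to zero.

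\paragraph{Note on bounded data.}
Letting $b\to\infty$ with $R$ fixed makes $\mu_R\to\infty$. So without a bound on the data, $t(R)=1$ for all $R$, even on a path. In this sense the view taken in~\cite{lazyhmc}, that observations cannot be left unread, is correct for unrestricted data.

\medskip
\paragraph{Conclusion.}
For sparse, strongly log-concave models with bounded data, conditioning on infinitely many observations can be exact, pure and lazy. The quantity $\Lambda$ of \eqref{eq:Lambda} gives both the threshold for a uniform sampler and the optimal tail of its lookahead.

We have not settled the critical case $\Lambda=1$, nor whether constant expected time is possible for all $\Lambda<1$. Our hypotheses exclude the discontinuous scores that~\cite{lazyhmc} handles for finite data. The constants are large, and we have not implemented the sampler.

\appendix
\section{Proofs of the Trajectory Estimates}\label{app}
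We use throughout that $\tau\le1$ and $\sigma M\le1/2$.

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Write $f(x(s))-f(\tilde x(s))=H_s\Delta(s)$, where $H_s$ is the average of the Hessian along the segment between the two points. Averages inherit the bounds \eqref{eq:coercive}. We have
\[
\Delta(t)=\Delta(0)+t\Delta'(0)-\int_0^t(t-s)\big(H_s\Delta(s)+e(s)\big)\,\mathrm ds .
\]
The terms in $\Delta'(0)$ and $e$ have total norm at most $w$. So $\sup\|\Delta\|\le\|\Delta(0)\|+w+\sigma M\sup\|\Delta\|$, which gives the second claim. Substituting this back gives
\[
\sup_t\|\Delta(t)-\Delta(0)\|\le2w+2\sigma M\|\Delta(0)\| .
\]
Let $\bar H=\sigma^{-1}\int_0^\tau(\tau-s)H_s\,\mathrm ds$, which is again an average of Hessians. Then
\[
\|\Delta(\tau)-(I-\sigma\bar H)\Delta(0)\|\le w+\sigma M\big(2w+2\sigma M\|\Delta(0)\|\big)\le2w+2\sigma^2M^2\|\Delta(0)\| .
\]
By \eqref{eq:coercive}, the norm of $I-\sigma\bar H$ is at most $(1-2\sigma m+\sigma^2M^2)^{1/2}\le1-\sigma m+\sigma^2M^2/2$. The first claim follows, because $1-\sigma m+\frac52\sigma^2M^2=\rho$.
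\end{proof}

\subsection{Proof of Lemma~\ref{lem:leapfrog}}
\begin{proof}
Here $f$ denotes the gradient of the window, restricted to $W$. Let $h=\tau/L$ and $t_i=ih$. The exact positions $x(t_i)$ and the leapfrog positions $x_i$ satisfy
\[
x(t_i)=q+t_ip-\int_0^{t_i}(t_i-s)f(x(s))\,\mathrm ds,\qquad
x_i=q+t_ip-h\sum_{l<i}\omega_l\,(t_i-t_l)f(x_l),
\]
where $\omega_0=1/2$ and $\omega_l=1$ for $l>0$. The sum is the trapezoidal rule for the integral, and its weights add up to $t_i^2/2\le\sigma$.

Let $E$ be the largest error of this rule on the exact integrands. Then
\[
\max_i\|x_i-x(t_i)\|\le E+\sigma M\max_i\|x_i-x(t_i)\|,
\]
so the leapfrog error is at most $2E$.

By Lemma~\ref{lem:step} and the equation of motion, $\|x\|$, $\|x'\|$ and $\|x''\|$ are at most $CP$. So the integrand has first derivative at most $CP$, and $E\le CP/L$.

For a smooth model, coordinate $u$ of $D^2f(x)[x',x']$ is at most $C\sum_{w\in B(u,1)\cap W}(x'_w)^2$ in absolute value. Summing over $u$ gives $\|D^2f(x)[x',x']\|\le C\|x'\|^2$, uniformly in $W$. So the integrand has second derivative at most $CP^2$, and $E\le CP^2/L^2$.
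\end{proof}

\end{document}
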